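# The price of an unknown covariance in estimating the mean function of spatio-temporal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mean surface is observed at $m$ fixed sites and $n$ times, with errors whose spatial covariance has no structure at all. We determine how close an estimator can come to an oracle who knows the covariance. We assume that the mean lies in a given class with bounded second time derivative, that the covariances have two bounded derivatives in rescaled time, that the errors are geometrically $\beta$-mixing with bounded kurtosis in every direction, and that $\log(mn)\le n^{1/6}$. We construct a three-step estimator whose worst-case mean squared error at a point is at most $1+\delta$ times that of any linear smoother $w$, plus a constant times $(1+\|w\|_1^2)\,n^{-6/5}\log^{2/5}(mn)$. This remainder cannot be improved, logarithm included, for twice differentiable means at an observed site and an interior time, when $m\ge n^\mu$ with $\mu>3/5$. The exponent $6/5$ becomes $4/3$ if the errors are known to be either stationary or serially independent, and $8/5$ if both. These orders are also sharp, for $\mu>2/3$ and $\mu>1$ respectively. As an application, let the sites form a grid and have independent random error scales. Then, whatever the spatial correlation, the estimator attains the independent-error rate $(nm)^{-4/7}$ at interior points for $n^{2/5}\le m\le n^{11/10}/\log n$, while linear smoothers that ignore the scales can be held to $n^{-4/5}$.

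**Keywords** Covariance estimation · Generalized least squares · Local smoothing · Minimax lower bound · Oracle inequality · Spatio-temporal data

## 1 Introduction

Disease surveillance and environmental monitoring produce one record of a response over many sites and times. The errors are correlated in space and time, and their covariance changes with the season. Knowing this covariance would lead to a better estimate of the mean, but it has to be learned from the same record. This paper determines how much of the benefit survives when no model is imposed on the spatial covariance.

Yang and Qiu (2022) proposed a procedure for this situation. It fits a pilot mean, smooths products of residuals, and refits the mean by local generalized least squares. Their simulations show a gain from the refit and little gain from further iteration. Their theorem bounds the final error by $O_p\{h_t^2+h_s^2+(nh_t)^{-1/2}\}$, where $h_t$ and $h_s$ are bandwidths. This gives at best $n^{-4/5}$ for the squared error, and it does not reflect any gain from the covariance.

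Gains have been proved under more structure: for independent clusters of bounded size (Wang 2003), for a single stationary error series (Xiao et al. 2003), and for parametric covariances (Martins-Filho and Yao 2009). Young and Shah (2024) estimate a regression coefficient from independent groups, choosing weights that minimize an estimated variance. Opsomer et al. (2001) and Krivobokova et al. (2022) treat the choice of smoothing parameters under correlation. Rates for the mean of functional and spatio-temporal data are given by Cai and Yuan (2011), Madrid Padilla et al. (2023) and Dette and Hu (2026). For a known covariance, the best linear smoother solves a convex problem and is nearly minimax under Gaussian errors (Sacks and Ylvisaker 1978; Donoho 1994; Armstrong and Kolesár 2018).

To our knowledge, no existing result compares a feasible estimator with that best smoother when the covariance is high-dimensional, unstructured, time-varying and serially dependent. We make this comparison under the conditions of Sect. 2.1. Against smoothers with bounded $\ell_1$ norm, and with enough sites, the additional mean squared error has the following exact order, where $\Lambda=\log(mn)$.

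| Errors | Serially independent | Serially dependent |
|---|---|---|
| Covariance constant in time | $n^{-8/5}\Lambda^{4/5}$ | $n^{-4/3}\Lambda^{8/15}$ |
| Covariance varying in time | $n^{-4/3}\Lambda^{8/15}$ | $n^{-6/5}\Lambda^{2/5}$ |

All four orders are smaller than $n^{-4/5}$ by a power of $n$. The upper bound needs no spatial smoothness, sparsity or invertibility of the covariance, and $m$ may be far larger than $n$. The lower bound applies to all estimators, including those that iterate between the mean and the covariance.

The usual way to control estimated weights is to multiply $\|w\|_1^2$ by the largest entrywise error of the covariance estimate (Fan et al. 2012). That is too crude here, because a time-varying entry cannot be estimated faster than $n^{-2/5}$. We use instead the nonnegativity of variances: a combination of sites with small variance keeps a small variance at nearby times, as in the inequality of Glaeser (1963). Sampling error is handled by the lower-tail and sparsification argument of Oliveira (2013); see also Raskutti et al. (2010). The lower bound hides a sparse regression inside the errors, using the fact that such a regression can look like pure noise (Reeves et al. 2019).

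Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds. Section 4 gives the application, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Estimating the mean function under an unstructured covariance

We give the model in Sect. 2.1, the estimator in Sect. 2.2, and its tuning in Sect. 2.3.

### 2.1 The model and the oracle

At times $t_i=i/n$ and fixed sites $s_1,\dots,s_m\in\Omega=[0,1]^2$ we observe

$$y_{ij}=\lambda(t_i,s_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

Write $y_i,\varepsilon_i\in\mathbb R^m$ for the vectors at time $t_i$. The target is $\lambda^*=\lambda(t^*,s^*)$ for a given $(t^*,s^*)\in[0,1]\times\Omega$.

The mean belongs to a known nonempty class $\mathcal F$ of functions with $|\lambda|\le L$ and $|\partial_t^2\lambda|\le L$. The class is otherwise arbitrary. The main example is $\mathcal F_2(L)$, the twice continuously differentiable functions whose partial derivatives of order at most two are bounded by $L$.

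The errors are a stretch of a zero-mean sequence $(\varepsilon_i)_{i\in\mathbb Z}$, whose law $P$ may depend on $n$ and $m$. Put $V_{i,k}=E\varepsilon_i\varepsilon_{i+k}^T$, and let $|\cdot|_\infty$ denote the largest absolute entry of a matrix. Two indicators $A,B\in\{0,1\}$ record whether time variation and serial dependence are allowed. For $K\ge1$, the class $\mathcal P_{A,B}(K)$ consists of the laws satisfying the following conditions.

**(C1)** There are numbers $\gamma_k$ with $\sum_{k\in\mathbb Z}(1+k^2)\gamma_k\le K$ such that, for all $i,k\in\mathbb Z$,
$$|V_{i,k}|_\infty\le\gamma_k,\qquad |V_{i+1,k}-V_{i,k}|_\infty\le \frac{A\gamma_k}{n},\qquad |V_{i+1,k}-2V_{i,k}+V_{i-1,k}|_\infty\le \frac{A\gamma_k}{n^2}.$$

**(C2)** If $B=1$, the $\beta$-mixing coefficients of $\varepsilon_1,\dots,\varepsilon_n$ satisfy $\beta(k)\le(mn)^Ke^{-k/K}$. If $B=0$, the vectors $\varepsilon_i$, $i\in\mathbb Z$, are independent.

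**(C3)** Every finite linear combination $X$ of the errors satisfies $EX^4\le K(EX^2)^2$.

The general case is $A=B=1$. None of the conditions involves the positions of the sites.

A linear smoother is an estimator $\sum_iw_i^Ty_i$ with nonrandom weights $w=(w_1,\dots,w_n)$. Put $\|w\|_1=\sum_{i,j}|w_{ij}|$ and

$$\operatorname{Bias}(w)=\sup_{\lambda\in\mathcal F}\Big|\sum_{i,j}w_{ij}\lambda(t_i,s_j)-\lambda^*\Big|,\qquad Q(w)=\operatorname{Var}\Big(\sum_iw_i^T\varepsilon_i\Big).$$

Its worst-case mean squared error is $R(w)=\operatorname{Bias}(w)^2+Q(w)$. An oracle who knows $P$ attains

$$R_M(P)=\inf\{R(w):\|w\|_1\le M\}.$$

Subject to this norm bound, the oracle may use local linear smoothing with the best bandwidths, local generalized least squares with the true covariance, or any nonlocal smoother.

For an arbitrary estimator $\tilde\lambda$, let $\operatorname{MSE}(\tilde\lambda,P)=\sup_{\lambda\in\mathcal F}E(\tilde\lambda-\lambda^*)^2$. For $C_1>1$, define the price of the unknown covariance by

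$$\Psi_n(C_1,M)=\inf_{\tilde\lambda}\ \sup_{P\in\mathcal P_{A,B}(K)}\big\{\operatorname{MSE}(\tilde\lambda,P)-C_1R_M(P)\big\}. \tag{2}$$

### 2.2 Three-step estimation

Fix integers $q\ge10$ and $g\ge1$. Cut the time axis into blocks of length $b=qg$. Group the blocks into frames of length $F=qb$, so that there are $T=\lfloor n/F\rfloor$ complete frames. Define the taper

$$a_i=\frac{\min\{1,\ i/g,\ (b-g-i)_+/g\}}{b-2g},\qquad 1\le i\le b,$$

with $a_i=0$ for other $i$. These weights sum to one and vanish at the last $g$ positions of a block. The average of block $k$ in frame $r$ is

$$Z_{r,k}=\sum_ia_i\,y_{(r-1)F+(k-1)b+i}\in\mathbb R^m .$$

**Step 1: residuals.** In each frame, fit the mean of the second block by interpolating the first and third. The rescaled residual, and the average of the remaining blocks, are

$$X_r=\sqrt{b/6}\,(2Z_{r,2}-Z_{r,1}-Z_{r,3}),\qquad \bar y_r=\frac1{q-3}\sum_{k=4}^qZ_{r,k}.$$

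**Step 2: covariance.** Let $I_r\subset\{1,\dots,T\}$ be a set of $N$ consecutive integers containing $r$. For $x\in\mathbb R^m$, put

$$\hat\Gamma_r=\frac1N\sum_{r'\in I_r}X_{r'}X_{r'}^T,\qquad \pi_r(x)=\Big\{\sum_j(1+\hat\Gamma_{r,jj})|x_j|\Big\}^2 .$$

There is no smoothing in space, and $\hat\Gamma_r$ is positive semidefinite by construction.

**Step 3: weights.** An array $u=(u_1,\dots,u_T)$ of vectors in $\mathbb R^m$ defines the linear smoother $\sum_ru_r^T\bar y_r$. Write $\operatorname{Bias}(u)$ for its worst-case bias. With $\rho,v>0$, set

$$\hat\sigma^2(u)=\frac1F\sum_{r=1}^T\big\{u_r^T\hat\Gamma_ru_r+\rho v\,\pi_r(u_r)\big\},\qquad \hat R(u)=\operatorname{Bias}(u)^2+\hat\sigma^2(u). \tag{3}$$

The function $\hat R$ is finite, convex and coercive. Let $\hat u$ be its minimizer of least Euclidean norm. The estimate $\hat\lambda$ is $\sum_r\hat u_r^T\bar y_r$, truncated to $[-L,L]$.

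### 2.3 Selection of the tuning parameters

No bandwidth for the mean is needed, since (3) selects the weights directly. With $\Lambda=\log(mn)$, take

$$v=(\Lambda/n)^{2/(2+A+B)},\qquad g=\lceil v^{-B/2}\rceil,\qquad N=\lceil Tv^{A/2}\rceil,\qquad \psi_n=(v/n)^{4/5}. \tag{4}$$

The four values of $\psi_n$ are those in the table of Sect. 1.

These choices balance three errors in Step 2. Finite blocks contribute $B/g^2$, time variation contributes $A(N/T)^2$, and sampling contributes $\Lambda/N$. Each is at most of order $v$. In the general case the covariance is thus estimated with a time bandwidth of order $(\Lambda/n)^{1/4}$.

The integer $q$ controls the fraction of data set aside for Step 2. The penalty constant $\rho$ only has to be large enough.

## 3 Statistical properties

Throughout, $\Lambda\le n^{1/6}$ and the parameters are given by (4). In Lemmas 1–3, $P\in\mathcal P_{A,B}(K)$, $\lambda\in\mathcal F$ and $n\ge n_0(q,K,L)$. The letter $C$ denotes constants depending only on $(q,K,L)$, and $C_0$ denotes absolute constants. For $p,r\in\mathbb Z$, define

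$$\Gamma(p)=b\operatorname{Cov}\Big(\sum_ia_i\varepsilon_{p+i}\Big),\qquad \Gamma_r=\Gamma(rF),\qquad \|u\|_\Gamma^2=\frac1F\sum_ru_r^T\Gamma_ru_r .$$

The first lemma shows that time variation has only a second-order effect once a small relative error is allowed.

**Lemma 1** *For all $x\in\mathbb R^m$ and $p,p'\in\mathbb Z$,*
$$x^T\Gamma(p)x\le(1+1/q)\,x^T\Gamma(p')x+CA\Big(\frac{p-p'}n\Big)^2\|x\|_1^2 .$$

The second shows that the penalized covariance estimate does not materially understate any variance.

**Lemma 2** *Replace the block averages by independent vectors with the same marginal laws. Then, with probability at least $1-n^{-2}$,*
$$x^T\Gamma_rx\le(1+3/q)\,x^T\hat\Gamma_rx+Cv\,\pi_r(x)\qquad\text{for all }x\in\mathbb R^m,\ 1\le r\le T. \tag{5}$$
*Moreover, for each fixed $x$ and $r$,*
$$E\,x^T\hat\Gamma_rx\le(1+1/q)\,x^T\Gamma_rx+Cv\|x\|_1^2,\qquad E\,\pi_r(x)\le C\|x\|_1^2. \tag{6}$$

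The third shows that any smoother, however irregular in time, can be imitated by one that uses only the frame averages.

**Lemma 3** *For every $w$ there is a nonrandom $u=(u_1,\dots,u_T)$ such that, with $M=\|w\|_1$,*
$$\operatorname{Bias}(u)\le\operatorname{Bias}(w)+CM\psi_n^{1/2},\qquad \|u\|_\Gamma^2\le\Big(1+\frac{C_0}q\Big)Q(w)+CM^2\psi_n,\qquad \frac vF\sum_r\|u_r\|_1^2\le CM^2\psi_n .$$

**Theorem 1** *For each $\delta\in(0,1)$ there is $q_0(\delta)$ with the following property. Let $q\ge q_0(\delta)$. There are $\rho_0\ge1$, $n_0$ and $C$, depending only on $(q,K,L)$, such that for $\rho\ge\rho_0$, $n\ge n_0$, $\Lambda\le n^{1/6}$ and every $P\in\mathcal P_{A,B}(K)$,*
$$\operatorname{MSE}(\hat\lambda,P)\le\inf_w\Big\{(1+\delta)R(w)+C\rho\,(1+\|w\|_1^2)\,\psi_n\Big\}. \tag{7}$$
*This holds for every arrangement of the sites, every target point, and every class $\mathcal F$ as in Sect. 2.1.*

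For example, suppose that $A=B=1$, that $\rho$ is fixed, and that the oracle risk has order $n^{-4/5}$. Then $\hat\lambda$ is asymptotically within the factor $1+\delta$ of the oracle, even if $M$ grows, provided $M=o\{(n/\Lambda)^{1/5}\}$. Taking $\rho=\log\log n$ removes the need to know $K$, at the cost of that factor in the remainder.

The same argument gives confidence intervals, of the bias-aware type used by Donoho (1994) and Armstrong and Kolesár (2018). It also gives a comparison with nonlinear oracles.

**Corollary 1** *Assume the conditions of Theorem 1.*

*(a) Let $z$ be the upper $\alpha/2$ point of $N(0,1)$, and let $q$ be large enough in terms of $(\delta,\alpha,K)$. For large $n$, the interval $\hat\lambda\pm\{\operatorname{Bias}(\hat u)+z\hat\sigma(\hat u)\}$, intersected with $[-L,L]$, covers $\lambda^*$ with probability at least $1-\alpha-\delta$, uniformly in $\lambda$ and $P$. Its expected squared half-length is at most $1+z^2$ times the right side of (7).*

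*(b) Let the observed errors be Gaussian with nonsingular covariance, and let $\mathcal F$ be convex and symmetric about zero. Let $R^\dagger(P,\epsilon)$ be the minimax risk over all estimators when $P$ is known but each $Ey_{ij}$ may differ from $\lambda(t_i,s_j)$ by up to $\epsilon$. Then*
$$\operatorname{MSE}(\hat\lambda,P)\le\tfrac54(1+\delta)\,R^\dagger\big(P,\sqrt{C\rho\psi_n}\big)+C\rho\psi_n .$$

We now turn to the lower bound.

**Theorem 2** *Let $\mathcal F=\mathcal F_2(L)$, fix $t^*\in(0,1)$, and let $s^*=s_1$, the sites being arbitrary. Suppose that $\Lambda\le n^{1/6}$ and $m\ge n^\mu$, where $\mu$ is fixed and exceeds $3/5$, $2/3$ or $1$ according as $A+B$ equals $2$, $1$ or $0$. There is an absolute constant $K_0$ for which the following statements hold.*

*(a) For each $\eta>0$ there is $c>0$ such that, for all large $n$ and every estimator $\tilde\lambda$, some Gaussian $P\in\mathcal P_{A,B}(K_0)$ satisfies*
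$$\operatorname{MSE}(\tilde\lambda,P)\ge c\,\psi_n\qquad\text{and}\qquad R_2(P)\le\eta\,c\,\psi_n .$$

*(b) If $A=B=1$, statement (a) holds with $n^{-6/5}$ in place of $\psi_n$ even when only a time-constant matrix $V$ is unknown, namely when*
$$V_{i,0}=V+\sin^2(t_i-t^*)\mathbf 1\mathbf 1^T,\qquad V_{i,\pm1}=-\mathbf 1\mathbf 1^T,\qquad V_{i,k}=0\quad(|k|\ge2).$$

*(c) If $A=B=0$, statement (a) holds with $n^{-4/5}$ in place of $\psi_n$ and $R_\infty$ in place of $R_2$.*

Theorems 1 and 2(a) together determine the price.

**Corollary 2** *Under the conditions of Theorem 2, for all fixed $K\ge K_0$, $C_1>1$ and $2\le M<\infty$,*
$$\Psi_n(C_1,M)\asymp\psi_n .$$

Part (b) of Theorem 2 shows that more smoothness of the covariance in time cannot improve the exponent $6/5$. It persists when the time variation is analytic and known, and the serial dependence is known and has range one. Part (c) shows that some dependence on the size of $w$ in (7) is necessary. Against an unrestricted oracle the price is at least of order $n^{-4/5}$, even for independent and identically distributed error vectors.

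We close this section with comments on the conditions.

- Condition (C1) is a form of local stationarity (Dahlhaus 1997). It requires smoothness at each fixed lag, because a fixed continuous covariance function of two rescaled times is compatible with mixing uniformly in $n$ only if it vanishes.
- For Gaussian errors, (C2) follows from the geometric strong mixing assumed by Yang and Qiu (2022). There are at most $mn$ canonical correlations between past and future, each at most $2\pi\alpha(k)$ (Kolmogorov and Rozanov 1960). Pinsker's inequality then gives $\beta(k)\le2\pi\sqrt{mn}\,\alpha(k)$.
- Condition (C3) holds for Gaussian errors, and whenever the errors are linear in independent centred innovations of bounded kurtosis.

## 4 Application to sites with unequal error scales

Sites seldom respond equally to a common disturbance. We show that, at the level of rates, this inequality can remove the whole effect of spatial correlation.

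Let the sites be the grid points $(j_1,j_2)/\sqrt m$ with $1\le j_1,j_2\le\sqrt m$. Let $\mathcal F=\mathcal F_2(L)$, and fix $(t^*,s^*)\in(0,1)^3$. Suppose that

$$\varepsilon_{ij}=\sigma_j\varepsilon^0_{ij},$$

where $\varepsilon^0$ has any law in $\mathcal P_{A,B}(K)$. The scales $\sigma_j$ are drawn once from a fixed nondegenerate distribution on $[1/2,2]$, independently of each other and of $\varepsilon^0$. Given the scales, the error law $P_\sigma$ lies in $\mathcal P_{A,B}(4K)$. Let $\hat\lambda$ be the estimator of Theorem 1 for that class, with $q$ and $\rho$ fixed. It uses neither the scales nor their distribution.

**Theorem 3** *Suppose that $m\ge n^{2/5}$ and $\Lambda\le n^{1/6}$, and let $n$ be large.*

*(a) Uniformly over the law of $\varepsilon^0$,*
$$E_\sigma\operatorname{MSE}(\hat\lambda,P_\sigma)=O\{(nm)^{-4/7}+\psi_n\}.$$

*(b) If $\varepsilon^0_{ij}=\zeta_i$ with independent standard normal $\zeta_i$, every linear smoother whose weights do not depend on $\sigma$ has $E_\sigma R(w)\ge c\,n^{-4/5}$, for a constant $c>0$.*

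The order $(nm)^{-4/7}$ is the classical optimal rate for $nm$ independent observations of a twice differentiable function of three variables (cf. Stone 1980). It dominates $\psi_n$ when $m\le n^{11/10}/\log n$. With $m=n$, for instance, estimating the covariance improves the rate from $n^{-4/5}$ to $n^{-8/7}$.

## 5 Concluding remarks

Under (C1)–(C3), the benefit that a known covariance gives to smoothers of bounded $\ell_1$ norm can be recovered without any spatial model. The loss is a factor $1+\delta$ and a remainder of order $\psi_n$. One pass through the three steps attains this order. In the setting of Theorem 2, no further iteration can improve it.

Several questions remain. The estimator takes the class $\mathcal F$ as an input, and adaptation to an unknown class is not addressed. The sites are fixed, whereas Yang and Qiu (2022) let them change over time. We have not determined the price for fewer sites than Theorem 2 requires, or its exact dependence on a growing $M$. The results are asymptotic, and finite-sample performance has not been studied.

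## Appendix: Proofs

### A.1 Preliminaries

From (4) and $\Lambda\le n^{1/6}$,

$$n^{-1}\le v\le n^{-5/12},\qquad nv^{(A+B)/2}=\Lambda/v,\qquad v\ge n^{-2/3}\ \text{ if }A+B\ge1. \tag{8}$$

Hence $g\le2n^{1/3}$, and $N\ge\Lambda/(4q^2v)$ for large $n$. Let $\ell$ be the smallest power of $3$ that is at least $n\psi_n^{1/4}=n^{4/5}v^{1/5}$. By (8), for large $n$,

$$F\le\ell=o(n),\qquad \ell\le3nv^{A/2},\qquad B/\ell\le v,\qquad v/\ell\le\psi_n,\qquad (\ell/n)^2\le9\psi_n^{1/2}. \tag{9}$$

The taper satisfies

$$b\sum_ia_i^2\le\frac q{q-2},\qquad b\sum_i(a_{i+1}-a_i)^2\le g^{-2}. \tag{10}$$

In particular, $|\Gamma(p)|_\infty\le2K$.

For a real $c$ and an integer $p\ge1$, define the tent weights $\tau_i(c,p)=p^{-1}(1-|i-c|/p)_+$, $i\in\mathbb Z$. They sum to one and have barycentre $c$, because they are a symmetric mixture of integer translates of the linear interpolation weights $\tau_i(c,1)$. They also satisfy $\sum_i\tau_i^2\le1/p$ and $\sum_i(\tau_{i+1}-\tau_i)^2\le2/p^3$.

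### A.2 Proof of Lemma 1

Let $w=(w_i)_{i\in\mathbb Z}$ have finite support, and put $|w|^2=\sum_i\|w_i\|_1^2$. The variance of $w$ shifted by $p$ time steps is

$$\varphi(p)=\sum_{i,k}w_i^TV_{i+p,k}w_{i+k}\ge0 .$$

By (C1) and the Cauchy–Schwarz inequality, the second differences of $\varphi$ are at most $2c$, where $c=AK|w|^2/(2n^2)$. So $\varphi(p)-cp^2$ is concave on $\mathbb Z$. Concavity at the points $p$ and $-p$ gives

$$\varphi(p)+\varphi(-p)\le2\varphi(0)+AK(p/n)^2|w|^2. \tag{11}$$

Concavity at $p$ and $-qp$, together with $\varphi(-qp)\ge0$, gives $\varphi(0)\ge\frac q{q+1}\varphi(p)-cqp^2$. That is,

$$\varphi(p)\le(1+1/q)\varphi(0)+(q+1)cp^2 .$$

Apply this to $w_i=\sqrt b\,a_{i-p'}x$ with the shift $p-p'$, and use (10). ∎

### A.3 Proof of Lemma 2

Let $r'\in I_r$. By independence, $\operatorname{Var}(x^TX_{r'})$ is a convex combination of three values $x^T\Gamma(p)x$ with $|p-rF|\le NF\le4nv^{A/2}$. Since $X_{r'}$ is a second difference,
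$$(x^TEX_{r'})^2\le L^2b^5n^{-4}\|x\|_1^2\le Cv\|x\|_1^2 .$$
Lemma 1, applied in both directions, therefore gives

$$x^T\Gamma_rx\le\Big(1+\frac1q\Big)E(x^TX_{r'})^2+Cv\|x\|_1^2,\qquad E(x^TX_{r'})^2\le\Big(1+\frac1q\Big)x^T\Gamma_rx+Cv\|x\|_1^2. \tag{12}$$

The variable $x^TX_{r'}$ is a constant plus three independent centred terms, each satisfying (C3). The Minkowski and Cauchy–Schwarz inequalities give

$$E(x^TX_{r'})^4\le16K\{E(x^TX_{r'})^2\}^2. \tag{13}$$

The first part of (6) follows from (12). By (12) and (13), $E\hat\Gamma_{r,jj}^2\le C$. Minkowski's inequality then gives the second part.

To prove (5), first fix $x$. If $W\ge0$, $EW=1$ and $EW^2\le16K$, then $Ee^{-tW}\le\exp(-t+8Kt^2)$ for $t\ge0$. Chernoff's bound, applied to the normalized variables $(x^TX_{r'})^2/E(x^TX_{r'})^2$, shows that

$$x^T\hat\Gamma_rx\ge(1-1/q)\min_{r'\in I_r}E(x^TX_{r'})^2 \tag{14}$$

except with probability $\exp\{-N/(32Kq^2)\}$. The inequality is trivial if the minimum is zero.

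Let $d=\lfloor N/(64Kq^2\Lambda)\rfloor$, so that $1/d\le Cv$ for large $n$. Let $\mathcal N$ be the set of averages of $d$ signed coordinate vectors. It has at most $(2m)^d\le e^{d\Lambda}$ elements. Thus (14) holds for all $x\in\mathcal N$ and all $r$, except with probability
$$n\exp\{-N/(64Kq^2)\}\le n^{-2}.$$
On this event, (12) gives $x^T\Gamma_rx\le(1+3/q)x^T\hat\Gamma_rx+Cv$ for all $x\in\mathcal N$.

We extend this to all $x$ by Maurey's randomization, as in Oliveira (2013). By homogeneity, assume $\|x\|_1=1$. Let $\bar x\in\mathcal N$ be the average of $d$ independent vectors, each equal to $\operatorname{sgn}(x_j)$ times the $j$th coordinate vector with probability $|x_j|$. Then $\bar x$ has mean $x$. Taking expectations over $\bar x$ only,

$$x^T\Gamma_rx\le E\,\bar x^T\Gamma_r\bar x,\qquad E\,\bar x^T\hat\Gamma_r\bar x\le x^T\hat\Gamma_rx+\frac1d\sum_j|x_j|\hat\Gamma_{r,jj}.$$

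Since $\pi_r(x)\ge1+\sum_j|x_j|\hat\Gamma_{r,jj}$, this proves (5). ∎

### A.4 Proof of Lemma 3

Extend $w$ by zero to $\mathbb Z$. We average it in time, transfer it to the frames, and then move the part that lies outside the observation period back inside.

*Averaging in time.* Let $w^{[k]}$ be the average of the shifts of $w$ by $|p|\le(3^k-1)/2$. Then $\|w^{[k]}\|_1\le M$ and $\max_i\|w^{[k]}_i\|_1\le3^{-k}M$, so $|w^{[k]}|^2\le3^{-k}M^2$. Also, $w^{[k+1]}$ is the average of the shifts of $w^{[k]}$ by $0$ and $\pm3^k$. Convexity of $Q$ and (11) give
$$Q(w^{[k+1]})\le Q(w^{[k]})+AK3^kM^2/n^2 .$$
Let $\tilde w=w^{[k]}$ with $3^k=\ell$. Summing these inequalities and using (9),

$$Q(\tilde w)\le Q(w)+AK\ell M^2/n^2\le Q(w)+CM^2\psi_n. \tag{15}$$

We also have $|\tilde w|^2\le M^2/\ell$ and $\sum_i\|\tilde w_{i+1}-\tilde w_i\|_1\le2M/\ell$.

Put $G_i=\sum_kV_{i,k}$. Since $V_{i,k}=0$ for $k\ne0$ when $B=0$,

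$$\Big|Q(\tilde w)-\sum_i\tilde w_i^TG_i\tilde w_i\Big|=\Big|\sum_{i,k}\tilde w_i^TV_{i,k}(\tilde w_{i+k}-\tilde w_i)\Big|\le\frac{2BKM^2}{\ell^2}\le CM^2\psi_n. \tag{16}$$

Next, the symmetry of $\operatorname{Cov}(x^T\varepsilon_i,x^T\varepsilon_{i'})$ in $(i,i')$ gives the identity

$$x^T\Gamma(p)x=b\sum_ia_i^2\,x^TG_{p+i}x-\frac b2\sum_{i,k}(a_{i+k}-a_i)^2\,x^TV_{p+i,k}x .$$

We have $\sum_i(a_{i+k}-a_i)^2\le k^2\sum_i(a_{i+1}-a_i)^2$. Hence (C1), (8) and (10) yield

$$\Big|x^T\Gamma(p)x-\Big(b\sum_ia_i^2\Big)x^TG_px\Big|\le C\Big(\frac{Ab}n+\frac B{g^2}\Big)\|x\|_1^2\le Cv\|x\|_1^2 .$$

Take $x=\tilde w_p$ and sum over $p$. With (15) and (16), this gives

$$\sum_i\tilde w_i^T\Gamma(i)\tilde w_i\le\frac q{q-2}Q(w)+CM^2\psi_n. \tag{17}$$

*Transfer to frames.* The vector $\bar y_r$ is a weighted average of the $y_i$ in frame $r$. Its weights have barycentre $c_r=c_0+rF$, and we use this formula for all $r\in\mathbb Z$. Put $\varpi_{ri}=F\tau_i(c_r,F)$. Then
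$$\sum_r\varpi_{ri}=1,\qquad \sum_r\varpi_{ri}c_r=i,\qquad \sum_i\varpi_{ri}=F .$$
Define $u'_r=\sum_i\varpi_{ri}\tilde w_i$ for $r\in\mathbb Z$. Jensen's inequality gives

$$\frac1F\sum_r\|u'_r\|_1^2\le|\tilde w|^2\le\frac{M^2}\ell. \tag{18}$$

If $\varpi_{ri}>0$, then $|i-rF|\le2F$. Jensen's inequality, Lemma 1, (9) and (17) therefore give

$$\|u'\|_\Gamma^2\le\sum_{r,i}\varpi_{ri}\,\tilde w_i^T\Gamma_r\tilde w_i\le(1+C_0/q)Q(w)+CM^2\psi_n. \tag{19}$$

*The two ends.* With $D=\lceil\ell/F\rceil+3$, the array $u'$ is supported on $-D<r\le T+D$. Let $u^-$ and $u^+$ be its parts on $r\le0$ and $r>T$. For $1\le p\le q^2$, put

$$\eta_p=\frac{2(2q^2+1-3p)}{q^2(q^2-1)} .$$

Then $\sum_p\eta_p=1$, $\sum_pp\eta_p=0$ and $|\eta_p|\le4/q^2$.

Replace $u^-$ by the combination, with coefficients $\eta_p$, of its shifts by $pD$ frames. Replace $u^+$ in the same way, using shifts by $-pD$. Call the resulting array $u$. Since $q^2DF\le5q^2\ell=o(n)$, it is supported on $1\le r\le T$.

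The shifts of $u^-$ have disjoint supports. By Lemma 1, (9) and (18), the array replacing $u^-$ has squared $\Gamma$-seminorm at most $16q^{-2}(2\|u'\|_\Gamma^2+CM^2\psi_n)$. The same holds for $u^+$. Hence
$$\|u\|_\Gamma\le(1+12/q)\|u'\|_\Gamma+CM\psi_n^{1/2}.$$
The second assertion follows from (19) and the inequality $(x+y)^2\le(1+1/q)x^2+(1+q)y^2$. The third follows from (18), (9) and the triangle inequality.

*Bias.* Each operation above replaces a unit mass on the time axis by a signed measure of mass one with the same barycentre. Altogether, the observation at time $i$ is replaced by a combination of observations at the same site. The coefficients sum to one, have barycentre $i$ and absolute sum at most $4$, and are supported in $\{1,\dots,n\}$ within $C\ell$ of $i$. By Taylor's formula, the expectation changes by at most $C(\ell/n)^2\le C\psi_n^{1/2}$. Multiplying by $|w_{ij}|$ and summing proves the first assertion. ∎

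### A.5 Proofs of Theorem 1 and Corollary 1

Successive block averages depend on stretches of time at least $g$ steps apart. Their joint law is therefore within $n\beta(g)$, in total variation, of the product of their marginals. This follows by applying the definition of $\beta$ to one block at a time (Yu 1994).

If $B=1$, then $g\ge(n/\Lambda)^{1/4}\ge n^{5/24}$, so $n\beta(g)\le\exp\{(K+1)\Lambda-g/K\}\le n^{-2}$ for large $n$. If $B=0$, the block averages are independent. The loss is at most $4L^2$, and $n^{-2}\le\psi_n$. We may therefore assume independence.

Let $\mathcal E$ be the event (5). Both $\mathcal E$ and $\hat u$ depend only on the residuals $X_r$, which are independent of the blocks with $k\ge4$. Condition on the residuals. The centred part of $\sum_r\hat u_r^T\bar y_r$ is then a sum of independent terms
$$\hat u_r^T(Z_{r,k}-EZ_{r,k})/(q-3),\qquad 1\le r\le T,\quad 4\le k\le q .$$
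Let $\varsigma_{rk}^2$ be their conditional variances. On $\mathcal E$, Lemma 1 and (5) show that, for $\rho\ge\rho_0(q,K,L)$,

$$\varsigma_{rk}^2\le\frac{1+C_0/q}{b(q-3)^2}\big\{\hat u_r^T\hat\Gamma_r\hat u_r+\rho v\,\pi_r(\hat u_r)\big\}.$$

Consequently,

$$\sum_{r,k}\varsigma_{rk}^2\le(1+C_0/q)\,\hat\sigma^2(\hat u),\qquad \max_{r,k}\varsigma_{rk}^2\le\frac{C_0}q\,\hat\sigma^2(\hat u). \tag{20}$$

Truncation does not increase the loss. So on $\mathcal E$ the conditional mean squared error is at most $(1+C_0/q)\hat R(\hat u)$.

Given $w$, let $u$ be the array of Lemma 3. Then $\hat R(\hat u)\le\hat R(u)$. By (6) and Lemma 3,

$$E\hat R(u)\le\operatorname{Bias}(u)^2+\Big(1+\frac1q\Big)\|u\|_\Gamma^2+\frac{C\rho v}F\sum_r\|u_r\|_1^2\le\Big(1+\frac{C_0}q\Big)R(w)+C\rho\|w\|_1^2\psi_n. \tag{21}$$

The complement of $\mathcal E$ contributes at most $4L^2n^{-2}$. Since $C_0$ is absolute, taking $q\ge q_0(\delta)$ proves (7). ∎

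*Proof of Corollary 1(a).* Work again under independence, conditionally on the residuals and on $\mathcal E$. Write $\hat\sigma=\hat\sigma(\hat u)$, and let $W$ be the centred sum above. Coverage holds if $|W|\le z\hat\sigma$. If $\hat\sigma=0$, then $W=0$.

Otherwise, fix a small $\epsilon>0$ and a smooth function lying between the indicators of $[-z+\epsilon,z-\epsilon]$ and $[-z,z]$. By (C3) and (20), the third absolute moments of the terms of $W/\hat\sigma$ sum to at most $C_0Kq^{-1/2}$. Lindeberg's replacement argument gives

$$\Pr(|W|\le z\hat\sigma)\ge\Pr\Big\{|N(0,1)|\le\frac{z-\epsilon}{\sqrt{1+C_0/q}}\Big\}-C_\epsilon Kq^{-1/2},$$

where $C_\epsilon$ depends only on $\epsilon$. Choose $\epsilon$ and then $q$ so that this exceeds $1-\alpha-\delta/2$. The passage to independence and the event $\mathcal E^c$ cost at most $2n^{-2}$.

The squared half-length is at most $\min\{L^2,(1+z^2)\hat R(\hat u)\}$, so the length bound follows from (21). ∎

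*Proof of Corollary 1(b).* In the enlarged problem, the worst-case risk of $w$ is
$$\{\operatorname{Bias}(w)+\epsilon\|w\|_1\}^2+Q(w)\ge R(w)+\epsilon^2\|w\|_1^2 .$$
Donoho (1994) proved that, for a linear functional of a parameter in a convex set observed through a linear map in Gaussian noise, the minimax affine squared-error risk is at most $5/4$ times the minimax risk. By symmetry of the parameter set, affine estimators may be taken to be linear. Now apply (7) with $\epsilon^2=C\rho\psi_n$. ∎

### A.6 Proof of Theorem 2

We first prove (a). We will choose a small constant $\kappa\in(0,1)$ and then a large constant $H\ge1$. Below, $C_L$ denotes constants depending only on $L$. Put

$$d=\lceil H/v\rceil,\qquad J=\lfloor m/(8d)\rfloor,\qquad h=(dn)^{-1/5}.$$

Then $(2H)^{-4/5}\psi_n\le h^4\le H^{-4/5}\psi_n$. For large $n$, the condition on $\mu$ gives

$$\log J\ge c_\mu\Lambda,\qquad m^{-2}=o(\psi_n), \tag{22}$$

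where $c_\mu>0$ depends only on $\mu$, $A$ and $B$.

*Contrasts.* Cut $\Omega$ into $\lfloor\sqrt{m/8}\rfloor^2$ equal squares. Group $s_2,\dots,s_m$ into disjoint quadruples, each within one square. At most three sites per square are left over, so there are at least $m/8$ quadruples. Label $dJ$ of them by $(k,l)$, with $k\le d$ and $l\le J$.

Each quadruple supports a vector $f_{kl}\in\mathbb R^m$ with $\|f_{kl}\|_1=1$ that annihilates affine functions of the location. By Taylor's formula,

$$\Big|\sum_jf_{kl,j}\lambda(t,s_j)\Big|\le C_L/m\qquad\text{for }\lambda\in\mathcal F_2(L). \tag{23}$$

*The error laws.* Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\phi_i=\phi\{A(t_i-t^*)/\sqrt v\}$. If $A=1$, then $h\le\sqrt v$ by (8). So in all cases $\phi_i=1$ when $|t_i-t^*|\le h$.

Let $\xi_{ikl}$, $z_i$ and $\zeta_i$ be independent standard normal variables. For $\omega\in\{1,\dots,J\}^d$, let $P_\omega$ be the law of

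$$\varepsilon_i=\chi_i\mathbf 1+\sum_{k,l}\xi_{ikl}\operatorname{sgn}(f_{kl}),\qquad \chi_i=U_i+\sqrt{\kappa/d}\;z_i+W_i, \tag{24}$$

where
$$U_i=\frac{\phi_i}d\sum_{k=1}^d\xi_{ik\omega_k},\qquad W_i=B(\zeta_i-\zeta_{i-1}).$$

These errors are Gaussian and 1-dependent, and independent if $B=0$. Their covariances are bounded and depend on time only through $\phi_i/d$ and $\phi_i^2/d$. Since $dv\ge1$, condition (C1) holds with absolute constants. Hence $P_\omega\in\mathcal P_{A,B}(K_0)$.

*The oracle.* Let $e_1$ be the first coordinate vector, and put $u=e_1-d^{-1}\sum_kf_{k\omega_k}$. Then $\|u\|_1=2$. When $\phi_i=1$,
$$u^T\varepsilon_i=\sqrt{\kappa/d}\,z_i+W_i .$$
Take $w_i=\tau_i(nt^*,p)\,u$ with $p=\lfloor\kappa^{1/5}nh\rfloor$. By (23) and the properties of the tent weights,

$$R(w)\le C_L\{(p/n)^4+m^{-2}\}+\frac\kappa{dp}+\frac{2B}{p^3}.$$

We have $p^{-3}=O(n^{-9/5})=o(\psi_n)$. With (22), it follows that for large $n$ and every $\omega$,

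$$R_2(P_\omega)\le C_L\kappa^{4/5}h^4. \tag{25}$$

*Two means.* Let $\lambda_\pm(t,s)=\pm c_1h^2\phi\{2(t-t^*)/h\}$. Choose $c_1=c_1(L)\le1/4$ so that $\lambda_\pm\in\mathcal F_2(L)$. Write the vector of values of $\lambda_+$ at $t_1,\dots,t_n$ as $\vartheta x$, where $x\in\mathbb R^n$ is a unit vector and $\vartheta>0$. Then $\vartheta^2\le3c_1^2nh^5\le1/(4d)$.

Give $\omega$ the uniform distribution. Regard $\chi,U,W,z$ and each $\xi_{kl}$ as vectors in $\mathbb R^n$. Put $\Pi=I-xx^T$ and $\Phi=\operatorname{diag}(\phi_i)$. Since $\Phi x=x$, these two matrices commute.

Under $\lambda_\pm$, the data are a fixed function of $\pm\vartheta x+\chi$ and the $\xi_{kl}$. They are therefore a fixed function of the pair

$$\mathcal D=\big(\Pi\chi,\ (\Pi\xi_{kl}),\ x^TW\big),\qquad \mathcal T=\big(Y,\ (x^T\xi_{kl})\big),$$

where

$$Y=\pm\vartheta'+\frac{S_\omega+\sqrt\kappa\,x^Tz}{\sqrt{1+\kappa}},\qquad S_\omega=\frac1{\sqrt d}\sum_kx^T\xi_{k\omega_k},\qquad \vartheta'=\vartheta\sqrt{\frac d{1+\kappa}}\le\frac12 .$$

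Given $\omega$, the parts $\mathcal D$ and $\mathcal T$ are independent. The law of $\mathcal D$ does not depend on the sign.

*The part $\mathcal D$ reveals little about $\omega$.* Let $\Sigma$ be the covariance matrix of $\sqrt{\kappa/d}\,z+W$, and let $\Sigma_1$ be its conditional covariance given $x^TW$. The pair $(\xi,x^TW)$ is independent of $\omega$, and $U\sim N(0,\Phi^2/d)$. So the mutual information satisfies

$$I(\omega;\mathcal D)\le I(\omega;\chi\mid\xi,x^TW)\le I(U;\chi\mid x^TW)=\tfrac12\log\det(I+d^{-1}\Phi\Sigma_1^{-1}\Phi)\le\frac{\operatorname{tr}(\Phi^2\Sigma_1^{-1})}{2d}.$$

The matrix $\Sigma_1^{-1}-\Sigma^{-1}$ is positive semidefinite, has rank at most one, and has norm at most $d/\kappa$. Hence

$$I(\omega;\mathcal D)\le\frac{\operatorname{tr}(\Phi^2\Sigma^{-1})}{2d}+\frac1{2\kappa}. \tag{26}$$

The entry $(\Sigma^{-1})_{ii}$ is the reciprocal of the conditional variance of the $i$th coordinate given the others. It can only increase if we condition on the rest of the doubly infinite stationary sequence. Kolmogorov's interpolation formula thus gives

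$$(\Sigma^{-1})_{ii}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\nu}{\kappa/d+4B\sin^2(\nu/2)}=\frac d{\sqrt{\kappa(\kappa+4Bd)}}\le\frac{d\,v^{B/2}}\kappa .$$

At most $5nv^{A/2}$ of $\phi_1,\dots,\phi_n$ are nonzero. By (8) and (26),

$$\frac{I(\omega;\mathcal D)}d\le\frac{3\Lambda}{\kappa vd}\le\frac{3\Lambda}{\kappa H}. \tag{27}$$

Let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathcal D$. Let $O$ be the fraction of coordinates at which $\omega$ and $\omega'$ agree. The coordinates of $\omega$ are independent, so data processing and Fano's inequality give
$$I(\omega;\mathcal D)\ge\sum_kI(\omega_k;\omega_k')\ge d\,(EO\cdot\log J-\log2).$$
By (22) and (27), we can choose $H$ so that $EO\le\kappa/25$ for all large $n$.

*The sign cannot be tested.* Let $\mathbb P_\pm$ be the law of $(\mathcal D,\mathcal T)$ under $\lambda_\pm$, averaged over $\omega$. Let $\mathbb Q_\pm$ be the law under which $\mathcal D$, $Y$ and $(x^T\xi_{kl})$ have the same marginals but are independent.

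Given $\omega$, the likelihood ratio $\mathcal L_\omega$ of $\mathcal T$ is that of the standard normal pair $(Y\mp\vartheta',S_\omega)$ with correlation $(1+\kappa)^{-1/2}$, against an independent pair. The correlation between $S_\omega$ and $S_{\omega'}$ is $O$. Mehler's expansion in Hermite polynomials gives

$$E_{\mathbb Q_\pm}\mathcal L_\omega\mathcal L_{\omega'}=\sum_{j\ge0}\Big(\frac O{1+\kappa}\Big)^j\le1+\frac O\kappa .$$

The density $d\mathbb P_\pm/d\mathbb Q_\pm$ is the average of $\mathcal L_\omega$ under the posterior of $\omega$ given $\mathcal D$. The chi-square divergence is therefore at most $EO/\kappa\le1/25$, and $\operatorname{TV}(\mathbb P_\pm,\mathbb Q_\pm)\le0.1$.

Also, $\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le2\vartheta'/\sqrt{2\pi}\le0.4$. Hence $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le0.6$. The two values of the target are $\pm c_1h^2$. By the two-point bound, every estimator has risk at least $0.4c_1^2h^4$ for some $\omega$ and some sign.

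Put $c=0.4c_1^2(2H)^{-4/5}$. By (25), $R_2(P_\omega)\le C_L\kappa^{4/5}c\,\psi_n$. Choosing $\kappa$ at the outset so that $C_L\kappa^{4/5}\le\eta$ proves (a).

*Proof of (b).* Repeat the construction with $d=\lceil H\sqrt n\rceil$, $\phi_i\equiv1$ and
$$W_i=\zeta_i-\zeta_{i-1}+\sin(t_i-t^*)\zeta_i',$$
where the $\zeta_i'$ are further independent standard normal variables. The covariances have the stated form, and $h^4\asymp n^{-6/5}$. The oracle variance increases by at most $p/n^2=O(n^{-13/10})$, so (25) still holds. Only (27) needs a new proof.

For $y\in\mathbb R^n$,
$$y^T\Sigma y\ge\sum_i\Big\{\frac\kappa d+\frac{(t_i-t^*)^2}2\Big\}y_i^2+\sum_{i<n}(y_{i+1}-y_i)^2 .$$
Cut $\{1,\dots,n\}$ into runs with lengths between $\sqrt d/2$ and $2\sqrt d$, and drop the differences that join two runs. On a run of length $p'$, the remaining difference form has eigenvalues
$$4\sin^2\{\pi k/(2p')\}\ge k^2/d,\qquad 0\le k<p' .$$
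The runs can be labelled by integers $j\ge0$, each used at most three times, so that $|t_i-t^*|\ge j\sqrt d/(2n)$ on a run labelled $j$. Therefore

$$\frac{\operatorname{tr}\Sigma^{-1}}d\le\frac{C_0}\kappa\sum_{j=0}^n\sum_{k\ge0}\frac1{1+(jd/n)^2+k^2}\le\frac{C_0}\kappa\sum_{j=0}^n\frac1{1+jd/n}\le\frac{C_0\,n\log n}{\kappa d}.$$

By (26), $I(\omega;\mathcal D)/d\le C_0\Lambda/(\kappa H^2)$ for large $n$. The rest of the proof is unchanged.

*Proof of (c).* Use (24) with $A=B=0$, but multiply $\chi_i$ by $\sqrt d$ and take $h=n^{-1/5}$. The covariances remain bounded.

The oracle now uses $u=e_1-d^{-1/2}\sum_kf_{k\omega_k}$, for which $u^T\varepsilon_i=\sqrt\kappa\,z_i$. By (23), its squared spatial bias is $O(d/m^2)=o(n^{-4/5})$. So (25) holds with $R_\infty$ in place of $R_2$.

Rescaling $\chi$ does not change the information about $\omega$, and now $\vartheta'=\vartheta/\sqrt{1+\kappa}\le1/2$. The testing argument is unchanged. ∎

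### A.7 Proof of Theorem 3

Here $C$ may also depend on $\rho$ and on the distribution of the scales.

(a) Let $\bar\sigma=E\sigma_j$ and $\theta_j=\bar\sigma(\sigma_j-\bar\sigma)/\operatorname{Var}(\sigma_j)$. Then $\theta_j$ is bounded, $E\theta_j=0$ and $E\theta_j\sigma_j=\bar\sigma$. For a site $j$ with horizontal neighbours $j^-$ and $j^+$, put

$$y'_{ij}=y_{ij}-\theta_j\big\{y_{ij}-\tfrac12(y_{ij^-}+y_{ij^+})\big\}.$$

Given $\sigma$, the mean of $y'_{ij}$ is within $C/m$ of $\lambda(t_i,s_j)$. Its error is $x_j^T\varepsilon^0_i$, where the only nonzero entries of $x_j\in\mathbb R^m$ are $(1-\theta_j)\sigma_j$ and $\theta_j\sigma_{j^\pm}/2$. Thus $\|x_j\|_1\le C$ and $E_\sigma x_j=0$. Moreover, $x_j$ and $x_{j'}$ are independent for all but at most five values of $j'$.

Let $h=\max\{(nm)^{-1/7},n^{-2/5}\}$. Since $m\ge n^{2/5}$, we have $h\ge m^{-1/2}$. Average the $y'_{ij}$ with a product of three tent weights centred at the target. Use half-width $\lceil nh\rceil$ in time and $\lceil\sqrt m\,h\rceil$ in each spatial direction.

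Given $\sigma$, this is a linear smoother $w$ with $\|w\|_1\le C$ and $\operatorname{Bias}(w)\le Ch^2$. Let $\tau_i$ and $\tau_j'$ be its temporal and spatial tent weights, and put $S=\operatorname{Cov}(\sum_i\tau_i\varepsilon^0_i)$. By (C1), $|S|_\infty\le K/(nh)$. Therefore

$$E_\sigma Q(w)=\sum_{j,j'}\tau'_j\tau'_{j'}\,E_\sigma\,x_j^TSx_{j'}\le\frac C{nh}\sum_j\tau_j'^2\le\frac C{nmh^3}\le Ch^4 .$$

Finally, $h^4\le(nm)^{-4/7}+\psi_n$. Apply Theorem 1 for each $\sigma$ and take expectations.

(b) Put $k_i=\mathbf 1^Tw_i$. By Jensen's inequality, $E_\sigma Q(w)\ge\bar\sigma^2\sum_ik_i^2$. Take $\lambda_+$ from Sect. A.6 with $h=n^{-1/5}$. Its values at $t_1,\dots,t_n$ have Euclidean norm at most $1/2$. The Cauchy–Schwarz inequality gives
$$\operatorname{Bias}(w)+\tfrac12\Big(\sum_ik_i^2\Big)^{1/2}\ge c_1n^{-2/5},$$
and the claim follows. ∎
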